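\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Solving Robust and Stable Principal Component Pursuit Problems\\ with $\tO(1/\sqrt{\epsilon})$ Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust principal component pursuit (RPCP) and its noise-tolerant version, stable principal component pursuit (SPCP), are convex programs that split an $m\times n$ matrix, $m\le n$, into a low-rank part $L^*$ and a sparse part. Aybat, Goldfarb and Ma showed that an $\epsilon$-optimal solution can be found with $O(\sqrt m\,\norm{L^*}_F/\epsilon)$ singular value decompositions (SVDs). We give a randomized algorithm whose total expected work equals that of $\tO(m+\sqrt{m\norm{L^*}_*/\epsilon})$ SVDs, with a further saving for rectangular matrices. The bound holds for all data, all patterns of missing entries and all noise levels, including zero. It needs no incoherence, sharpness or nondegeneracy assumption. The algorithm follows a central path in an $m\times m$ weight matrix and recenters by an accelerated variance-reduced method over the columns. The main step of the analysis shows that the column subproblems, which are convex programs in up to $m$ variables, cost only $\tO(m^2)$ operations each on average.
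\end{abstract}

\section{Introduction}
A few badly corrupted entries can ruin the low-dimensional approximation computed by principal component analysis. Robust principal component analysis therefore models the data as a low-rank matrix plus a sparse matrix of outliers. Cand\`es et al.~\cite{CLMW} and Chandrasekaran et al.~\cite{CSPW} gave conditions under which a convex program recovers both parts, and Zhou et al.~\cite{ZLWCM} extended the theory to data with dense noise.

Let $D\in\reals^{m\times n}$ be the data matrix, transposed if necessary so that $m\le n$. Let $\Omega$ be the set of observed positions, let $\pi_\Omega$ set all other entries to zero, and assume $D=\pi_\Omega(D)$. For $\xi>0$ and $\delta\ge0$, the \emph{stable principal component pursuit} (SPCP) problem is
\begin{equation}\label{prob}
F^*:=\min_{L,S\in\reals^{m\times n}}\bigl\{F(L,S):=\norm{L}_*+\xi\norm{S}_1\ :\ \norm{\pi_\Omega(L+S-D)}_F\le\delta\bigr\}.
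\end{equation}
Here $\norm{\cdot}_*$ is the nuclear norm and $\norm{\cdot}_1$ is the entrywise $\ell_1$ norm. The usual weight is $\xi=1/\sqrt n$. The case $\delta=0$ is \emph{robust principal component pursuit} (RPCP). We fix an optimal solution $(L^*,S^*)$, and call a pair \emph{$\epsilon$-optimal} if it is feasible and has objective value at most $F^*+\epsilon$.

Aybat, Goldfarb and Ma~\cite{AGM} showed that their partially smooth proximal gradient method (PSPG) finds an $\epsilon$-optimal pair in $O(1/\epsilon)$ iterations. With the constant made explicit, the count is $O(k_0)$, where
\begin{equation}\label{k0}
k_0:=\sqrt m\,\norm{L^*}_F/\epsilon .
\end{equation}
Each iteration is dominated by one SVD, which takes $O(nm^2)$ operations. The alternating direction method of~\cite{AI} has the same order in $\epsilon$, and this is the best rate listed for \eqref{prob} in the survey~\cite{MA}. The faster rates that we know of concern a penalized problem, require assumptions on the solution, or come from general solvers with a much larger dependence on the dimensions.

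\medskip\noindent{\bf Our contribution.}
We reduce the exponent of $1/\epsilon$ from $1$ to $1/2$ for every instance of \eqref{prob}. We count all operations, in exact real arithmetic with classical matrix multiplication. In line with the usual charge for an SVD, an $m\times m$ eigendecomposition costs $O(m^3)$.

\begin{theorem}\label{thm:main}
Let $R\ge\epsilon>0$ and $\kappa:=R/\epsilon$. There is a randomized algorithm that returns a feasible pair for \eqref{prob} after an expected number $\tO(nm^2K)$ of operations, where
\begin{equation}\label{K}
K:=m+m^{3/4}\kappa^{1/4}+m\sqrt{\kappa/n}\ \le\ 2\bigl(m+\sqrt{m\kappa}\bigr).
\end{equation}
If $R\ge\norm{L^*}_*$, the returned pair is always $\epsilon$-optimal.
\end{theorem}

The notation $\tO$ hides fixed powers of $\log N$, where $N:=n+\kappa+\norm{D}_F/\epsilon+\xi+1/\xi$. If no bound $R$ is available, one can run the algorithm for $R=\epsilon,2\epsilon,4\epsilon,\dots$ and keep the best pair. That pair is $\epsilon$-optimal within the stated work for $\kappa=\max\{1,\norm{L^*}_*/\epsilon\}$.

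Since $\norm{L^*}_*\le\sqrt m\norm{L^*}_F$, the work of $k_0$ SVDs is replaced by that of at most $\tO(m+\sqrt{mk_0})$ SVDs. This is an improvement as soon as $k_0$ exceeds $m$ by more than logarithmic factors. For solutions of bounded rank and $\kappa\ge m$, the count falls from $\sqrt m\,\kappa$ to $\sqrt{m\kappa}$. We obtain no improvement when $k_0\le m$.

Several ingredients are known. Describing the nuclear norm by a weight matrix, so that the columns decouple, is the basis of reweighted least squares methods~\cite{AEP,FRW,LLY}. Path following with first-order inner solvers was studied in~\cite{TKC1,TKC2}. Our inner solver is a minibatch version of loopless Katyusha~\cite{AZ,KHR}. Lazy inverse updates go back to Karmarkar~\cite{Kar}, and were developed for matrix slacks in~\cite{JKLPS}. The estimate of a path length in the appendix is in the spirit of~\cite{NN}. What is new is the way these tools pay for each other. We give the entrywise barrier the small weight $1/n$, which keeps the outer path short. We then bound the cost of a column subproblem by a Bregman distance, and show that the convergence proof of the inner solver controls the sum of these distances.

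\medskip\noindent{\bf Organization.}
Section~\ref{sec:smooth} introduces the smoothed problem. Section~\ref{sec:review} compares Theorem~\ref{thm:main} with earlier methods. Section~\ref{sec:rpcp} presents the algorithm for RPCP and explains how its subproblems are solved. Section~\ref{sec:spcp} treats SPCP. The lemma on the subproblems is proved in Appendix~\ref{app}.

\section{Barrier Smoothing Technique}\label{sec:smooth}
We will prove Theorem~\ref{thm:main} with error $6\epsilon$, which suffices after rescaling $\epsilon$. If $\norm D_F\le\delta$, then $(0,0)$ is optimal. If $\norm D_F\le\epsilon/\sqrt m$, then $(D,0)$ is $\epsilon$-optimal. We exclude these two cases. Set
\[
\gamma:=1+1/\kappa\in(1,2],\qquad \eta:=\frac1{40\sqrt m},
\]
and fix $\theta\in[0,2\norm D_F^2/\epsilon]$. For RPCP we take $\theta=0$. We write $\norm{y}_X^2:=y^\top Xy$, and $\norm{Y}$ for the spectral norm of a matrix.

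The dual of RPCP maximizes $\ip DY$ over the matrices $Y$ supported on $\Omega$ with $|Y_{ij}|\le\xi$ and $YY^\top\preceq I$. We relax the last constraint to $YY^\top\preceq\gamma^2I$ and attach a multiplier $X$ to it. The relaxation will let us stop whenever $X$ becomes large.

Let $d_j$ be the $j$th column of $D$, let $\Omega_j:=\{i:(i,j)\in\Omega\}$, and let $\cY_j$ be the set of vectors in $(-\xi,\xi)^m$ supported on $\Omega_j$. For $t>0$ and an $m\times m$ matrix $X\succ0$, define on $\cY_j$
\begin{equation}\label{q}
q_j(y;t,X):=t\Bigl(\frac\theta2\norm y_2^2-d_j^\top y\Bigr)+y^\top Xy+\frac1nB(y),
\qquad B(y):=-\sum_{i\in\Omega_j}\log\Bigl(1-\frac{y_i^2}{\xi^2}\Bigr).
\end{equation}
Minimizing $q_j$ is the $j$th \emph{subproblem}. Its unique solution $y_j(t,X)$ is the $j$th column of a matrix $Y=Y(t,X)$. By strong convexity,
\begin{equation}\label{gap}
\Delta_j(y;t,X):=q_j(y;t,X)-\min q_j(\cdot\,;t,X)\ \ge\ \norm{y-y_j(t,X)}_X^2 .
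\end{equation}
The smoothed objective and its gradient are
\[
G_t(X):=\gamma^2\tr X-\log\det X-\sum_{j=1}^n\min q_j(\cdot\,;t,X),\qquad
\nabla G_t(X)=\gamma^2I-X^{-1}-YY^\top .
\]
Each term $-\min q_j$ is a maximum of affine functions of $X$, so $G_t$ is convex. Put
\[
M(t,X):=X^{1/2}(\gamma^2I-YY^\top)X^{1/2},\qquad A(t,X):=\ip X{YY^\top}.
\]
We call $(t,X)$ \emph{centered} if $\norm{M-I}_F\le1/20$. In that case $\gamma^2X\succeq M\succeq\frac{19}{20}I$ and $\tr M\le2m$. Hence
\begin{equation}\label{centered}
\norm Y\le\gamma,\qquad X\succeq I/5,\qquad \gamma^2\tr X\le A+2m .
\end{equation}
The first lemma turns a centered pair into an approximate solution.

\begin{lemma}\label{lem:recover}
Let $(t,X)$ be centered, let $Y=Y(t,X)$, and set
\begin{equation}\label{LS}
L:=\tfrac2tXY,\qquad S:=\pi_\Omega(D-L)-\theta Y .
\end{equation}
Suppose that $R\ge\norm{L^*}_*$, and that $t\ge3m/\epsilon$ or $A(t,X)\ge3m\kappa$. Then
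\[
F(L,S)\le F^*+2\epsilon+\norm Y_F\bigl(\delta-\theta\norm Y_F\bigr).
\]
\end{lemma}
\begin{proof}
The optimality conditions for \eqref{q} give $S_{ij}=2Y_{ij}/(nt(\xi^2-Y_{ij}^2))$. Thus $\xi|S_{ij}|-S_{ij}Y_{ij}\le1/(nt)$, and $\xi\norm S_1\le\ip SY+m/t$. Since $\ip LY=2A/t$, \eqref{centered} gives
\[
\gamma\norm L_*\le\frac{2\gamma}t\norm{X^{1/2}}_F\norm{X^{1/2}Y}_F\le\frac{\gamma^2\tr X+A}t\le\ip LY+\frac{2m}t .
\]
Because $Y$ is supported on $\Omega$, we have $\ip{L+S}Y=\ip DY-\theta\norm Y_F^2$ and
\[
\ip DY\le\gamma\norm{L^*}_*+\xi\norm{S^*}_1+\delta\norm Y_F\le F^*+\epsilon+\delta\norm Y_F .
\]
Combining these estimates,
\[
F(L,S)\le F^*+\epsilon+\norm Y_F(\delta-\theta\norm Y_F)+\Bigl(\frac{3m}t-\frac{\norm L_*}\kappa\Bigr).
\]
Finally, $\norm L_*\ge\ip LY/\gamma\ge A/t$. So either hypothesis makes the last bracket at most $\epsilon$.
\end{proof}

The second lemma shows that $t$ may grow by the factor $1+\eta$, although the barrier involves up to $2mn$ inequalities. It also measures how well the old columns solve the new subproblems.

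\begin{lemma}\label{lem:step}
Let $(\bar t,\bar X)$ be centered, and put $\bar y_j:=y_j(\bar t,\bar X)$, $t:=(1+\eta)\bar t$ and $X_0:=(1+\eta)\bar X$. Then, for every $X\succ0$,
\begin{equation}\label{step}
\sum_{j=1}^n\Delta_j(\bar y_j;t,X)\le G_t(X)-G_t(X_0)+\frac1{100}.
\end{equation}
In particular, $G_t(X_0)-\inf G_t\le1/100$.
\end{lemma}
\begin{proof}
Let $\bar G(X):=G_t(X)-\sum_j\Delta_j(\bar y_j;t,X)$. We must show that $G_t(X_0)-\min\bar G\le1/100$. Up to a constant, $\bar G(X)=\ip{\gamma^2I-\bar Y\bar Y^\top}X-\log\det X$, where $\bar Y=Y(\bar t,\bar X)$. Let $u$ be the vector of eigenvalues of $(1+\eta)M(\bar t,\bar X)-I$. Then $\norm u_2\le(1+\eta)/20+\eta\sqrt m\le0.08$, so
\[
\bar G(X_0)-\min\bar G=\sum_i\bigl(u_i-\log(1+u_i)\bigr)\le\norm u_2^2\le0.0064 .
\]
Passing from $(\bar t,\bar X)$ to $(t,X_0)$ multiplies the convex function $q_j-B/n$ by $1+\eta$. Before the change, its gradient at $\bar y_j$, in the coordinates $\Omega_j$, is $-\nabla B(\bar y_j)/n$. Therefore, for $y\in\cY_j$,
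\begin{align*}
n\bigl(q_j(y;t,X_0)-q_j(\bar y_j;t,X_0)\bigr)
&\ge B(y)-B(\bar y_j)-(1+\eta)\ip{\nabla B(\bar y_j)}{y-\bar y_j}\\
&=\sum_r\bigl((1+\eta)(r-1)-\log r\bigr),
\end{align*}
where $r$ runs over the at most $2m$ ratios $(\xi\pm y_i)/(\xi\pm(\bar y_j)_i)$. Each summand is at least $\log(1+\eta)-\eta\ge-\eta^2/2$. Hence $\Delta_j(\bar y_j;t,X_0)\le m\eta^2/n$, and $G_t(X_0)-\bar G(X_0)\le m\eta^2=1/1600$.
\end{proof}

\section{Earlier Methods for RPCP and SPCP}\label{sec:review}
PSPG~\cite{AGM} applies Nesterov's smoothing~\cite{Nes05} with parameter $\mu$ to the nuclear norm, and then runs FISTA~\cite{BT}. Started from $L=0$, its error after $k$ iterations is at most $2\norm{L^*}_F^2/(\mu k^2)+\mu m/2$. The choice $\mu=\epsilon/m$ gives \eqref{k0}. If the constraint is replaced by a fixed quadratic penalty, accelerated methods converge at the rate $O(1/k^2)$~\cite{MA}, but the constant grows with the penalty. Root finding over smooth problems is applied to $\delta>0$ in~\cite{ABCO}. The bound \eqref{K} involves neither a penalty parameter nor $\delta$.

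The proximal path-following methods of Tran-Dinh, Kyrillidis and Cevher~\cite{TKC1,TKC2} are the closest to ours in design, and~\cite{TKC1} includes an application with a trace and an $\ell_1$ term. With an accelerated inner solver, their cost depends on the condition numbers of the barrier Hessians. Reweighted least squares for nuclear norm minimization has linear rates under recovery assumptions~\cite{KMS}. Interior point methods with iterative linear solvers are efficient under regularity assumptions on a low-rank solution~\cite{CZ}.

General cutting plane and interior point methods~\cite{JLSW,HJSTZ,SZ} depend only logarithmically on $1/\epsilon$. For $m=n$, however, the semidefinite form of \eqref{prob} has order $n^2$ constraints. Their bounds are then no smaller than $n^{2\omega}$, the cost of one dense linear solve of that size, where $\omega$ is the exponent of matrix multiplication. Table~\ref{tab} compares the bounds for classical multiplication and for the recent bound $\omega\le9/4$, as quoted in~\cite{SZ}. In the first case Theorem~\ref{thm:main} gives the smallest bound for $n^{1/2}\ll\kappa\ll n^5$. It uses no fast multiplication, but it remains the smallest for $n^{3/2}\ll\kappa\ll n^2$ in the second case.

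\begin{table}[ht]
\centering
\caption{Operation counts for $m=n$ and $L^*$ of bounded rank, with $\kappa=\norm{L^*}_*/\epsilon$. Logarithmic and $n^{o(1)}$ factors are omitted.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}\hline
Method & $\omega=3$ & $\omega=9/4$\\\hline
PSPG & $n^{3.5}\kappa$ & $n^{2.75}\kappa$\\
General solvers (at best) & $n^6$ & $n^{4.5}$\\
Theorem~\ref{thm:main} & $n^4+n^{3.5}\sqrt\kappa$ & $n^4+n^{3.5}\sqrt\kappa$\\\hline
\end{tabular}
\end{table}

\section{Path-Following Method for RPCP}\label{sec:rpcp}
Algorithm~\ref{alg:pf} follows the minimizers of $G_t$ until Lemma~\ref{lem:recover} applies. We state it for general $\theta$, since Section~\ref{sec:spcp} needs this. It uses approximations to $Y(t,X)$ whose accuracy is specified in Section~\ref{sec:sub}. In particular, $A$ is computed with error at most $1$.

\begin{algorithm}[ht]
\caption{Weight Matrix Path Following}\label{alg:pf}
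\begin{algorithmic}[1]
\STATE $t\gets1/(10\norm D_F)$, \ $X\gets\gamma^{-2}I$
\WHILE{$t<3m/\epsilon$ and $A(t,X)<4m\kappa$}
\STATE $t\gets(1+\eta)t$, \ $X_0\gets(1+\eta)X$
\STATE $X\gets$ the output of Algorithm~\ref{alg:center} for $(t,X_0)$
\ENDWHILE
\RETURN $Y=Y(t,X)$ and the pair $(L,S)$ in \eqref{LS}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pf}
Algorithm~\ref{alg:pf} can be implemented with an expected number $\tO(nm^2K)$ of operations. Its output satisfies $\norm Y_F\le3\sqrt m$ and $\pi_\Omega(D-L-S)=\theta Y$. If $R\ge\norm{L^*}_*$, then also
\begin{equation}\label{out}
F(L,S)\le F^*+3\epsilon+\norm Y_F\bigl(\delta-\theta\norm Y_F\bigr).
\end{equation}
In particular, for $\delta=\theta=0$ the output is then a $3\epsilon$-optimal solution of RPCP.
\end{theorem}

The proof occupies the rest of this section. At the initial pair, taking the inner product of the optimality condition for \eqref{q} with $y_j$ gives $2\gamma^{-2}\norm{y_j}_2^2\le t\,d_j^\top y_j$. Hence $\norm Y_F\le2t\norm D_F=1/5$ and $\norm{M-I}_F\le1/25$, so this pair is centered. The number of passes through the loop, which we call \emph{outer iterations}, is at most $T=O(\sqrt m\log N)$.

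\subsection{The Centering Step}
Consider an outer iteration that starts from a centered pair $(\bar t,\bar X)$. By the loop condition, $A(\bar t,\bar X)\le5m\kappa$. Let $t$ and $X_0$ be as in Lemma~\ref{lem:step}. We use the coordinates
\[
X_Z:=X_0^{1/2}ZX_0^{1/2},\qquad Z\in\cZ:=\{Z=Z^\top:\norm{Z-I}_F\le1/2\},
\]
and write $y_j(Z):=y_j(t,X_Z)$. The function $f(Z):=G_t(X_Z)$ is the sum of
\[
f_0(Z):=\gamma^2\tr X_Z-\log\det X_Z\quad\text{and}\quad f_j(Z):=-\min q_j(\cdot\,;t,X_Z),\quad j=1,\dots,n.
\]
Let $V_j(Z',Z):=f_j(Z')-f_j(Z)-\ip{\nabla f_j(Z)}{Z'-Z}$ be the Bregman distance of $f_j$, and let $V:=\sum_{j=0}^nV_j$. For $j\ge1$, direct substitution gives
\begin{equation}\label{breg}
\nabla f_j(Z)=-X_0^{1/2}y_j(Z)y_j(Z)^\top X_0^{1/2},\qquad V_j(Z',Z)=\Delta_j\bigl(y_j(Z);t,X_{Z'}\bigr).
\end{equation}
Set $a_0:=3$. For $j\ge1$, choose $a_j$ with $3m/n\le a_j-\norm{y_j(I)}_{X_0}^2\le4m/n$. Let $\Lambda:=\sum_{j=0}^na_j$. By \eqref{gap} and \eqref{step}, $\sum_j\norm{y_j(I)-\bar y_j}_{X_0}^2\le1/100$. Also, $\sum_j\norm{\bar y_j}^2_{X_0}=(1+\eta)A(\bar t,\bar X)$. Therefore
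\begin{equation}\label{Lambda}
3m\le\Lambda=O(m\kappa).
\end{equation}
The next lemma shows that $f$ has condition number $O(\Lambda)$. That this is linear in $1/\epsilon$ is the reason for the exponent $1/2$.

\begin{lemma}\label{lem:smooth}
For $Z,Z'\in\cZ$ and $0\le j\le n$,
\begin{equation}\label{coco}
\norm{\nabla f_j(Z')-\nabla f_j(Z)}_F^2\le32a_jV_j(Z',Z).
\end{equation}
On $\cZ$, the function $f$ is strongly convex with modulus $\sigma:=4/9$ and has a $16\Lambda$-Lipschitz gradient. Let $Z^*$ be its minimizer on $\cZ$, and let $\phi:=f-f(Z^*)$. Then $\phi(I)\le1/100$ and $\norm{\nabla f(Z)}_F^2\le32\Lambda\phi(Z)$.
\end{lemma}
\begin{proof}
We have $\frac12I\preceq Z\preceq\frac32I$ on $\cZ$, so the Hessian of $f_0$ has its eigenvalues in $[4/9,4]$. This gives the strong convexity. It also gives \eqref{coco} for $j=0$, with the constant $72\le32a_0$.

Let $j\ge1$, $y=y_j(Z)$, $y'=y_j(Z')$ and $y^0=y_j(I)$. The part of $q_j$ that does not involve $X$ has a monotone gradient. The optimality conditions therefore imply $(y-y^0)^\top(X_Zy-X_0y^0)\le0$, and so
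\[
\tfrac12\norm{y-y^0}_{X_0}^2\le\norm{y-y^0}_{X_Z}^2\le(y-y^0)^\top(X_0-X_Z)y^0\le\tfrac12\norm{y-y^0}_{X_0}\norm{y^0}_{X_0}.
\]
Thus $\norm y_{X_0}\le2\sqrt{a_j}$, and the same holds for $y'$. By \eqref{breg}, the left side of \eqref{coco} is at most $16a_j\norm{y-y'}_{X_0}^2$. By \eqref{breg} and \eqref{gap}, $V_j(Z',Z)\ge\frac12\norm{y-y'}_{X_0}^2$. This proves \eqref{coco}.

Adding \eqref{coco} to its version with $Z$ and $Z'$ exchanged shows that $\nabla f_j$ is $16a_j$-Lipschitz. Lemma~\ref{lem:step} gives $\frac\sigma2\norm{I-Z^*}_F^2\le\phi(I)\le1/100$. Hence $Z^*$ is interior to $\cZ$ and $\nabla f(Z^*)=0$. Now \eqref{coco} and the Cauchy--Schwarz inequality give $\norm{\nabla f(Z)}_F^2\le32\Lambda V(Z,Z^*)=32\Lambda\phi(Z)$.
\end{proof}

We minimize $f$ by Algorithm~\ref{alg:center}, with the parameters
\begin{equation}\label{params}
b:=1+\bigl\lfloor\min\{(m\kappa)^{1/4},\sqrt n\}\bigr\rfloor,\qquad\beta:=\frac1b,\qquad\alpha:=\min\Bigl\{\beta,\frac1{12\sqrt\Lambda}\Bigr\}.
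\end{equation}
Since $\alpha\le\beta\le1/2$, all iterates lie in $\cZ$. The full gradient is computed only at the start and when the \emph{snapshot} $W_k$ is replaced. Line~\ref{line:Z} is a projection onto a ball and costs $O(m^2)$.

\begin{algorithm}[ht]
\caption{Accelerated Centering}\label{alg:center}
\begin{algorithmic}[1]
\STATE $Z_0=Q_0=W_0\gets I$, \ $k\gets0$
\WHILE{$\norm{\nabla f(W_k)}_F>1/40$}
\STATE $P_k\gets\alpha Z_k+\beta W_k+(1-\alpha-\beta)Q_k$
\STATE draw $j_1,\dots,j_b\in\{0,\dots,n\}$ independently, with probabilities $a_j/\Lambda$
\STATE $g_k\gets\nabla f(W_k)+\frac1b\sum_{l=1}^b\frac\Lambda{a_{j_l}}\bigl(\nabla f_{j_l}(P_k)-\nabla f_{j_l}(W_k)\bigr)$
\STATE $Z_{k+1}\gets\argmin_{Z\in\cZ}\ \ip{g_k}Z+\frac\sigma2\norm{Z-P_k}_F^2+64\Lambda\alpha\norm{Z-Z_k}_F^2$\label{line:Z}
\STATE $Q_{k+1}\gets P_k+\alpha(Z_{k+1}-Z_k)$
\STATE $W_{k+1}\gets Q_{k+1}$ with probability $\beta$, and $W_{k+1}\gets W_k$ otherwise; \ $k\gets k+1$
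\ENDWHILE
\RETURN $X_{W_k}$
\end{algorithmic}
\end{algorithm}

The convergence proof follows the usual lines~\cite{AZ,KHR}, except that we keep half of a Bregman term that is normally spent on the variance. This yields the last bound in \eqref{three}, which will pay for the sampled subproblems.

\begin{lemma}\label{lem:center}
Suppose that $\nabla f(W_k)$ and $g_k$ are computed with error at most $\zeta:=10^{-8}\alpha/\Lambda$ in the Frobenius norm. Let $\tau$ be the number of iterations of Algorithm~\ref{alg:center}. Then $(t,X_{W_\tau})$ is centered, $\phi(W_\tau)\le1$, and
\begin{equation}\label{three}
\E\,\tau=O\Bigl(\frac{\log\Lambda}\alpha\Bigr),\qquad
\E\sum_{k<\tau}\phi(Q_{k+1})\le\frac{16}\alpha,\qquad
\E\sum_{k<\tau}V(W_k,P_k)\le2b .
\end{equation}
\end{lemma}
\begin{proof}
At termination, $\norm{\nabla f(W_\tau)}_F\le1/30$. Hence
$\norm{M-I}_F=\norm{W_\tau^{1/2}\nabla f(W_\tau)W_\tau^{1/2}}_F\le1/20$.
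Also $\phi(W_\tau)\le1$, because $\cZ$ has diameter $1$.

Now fix an iteration $k<\tau$ and condition on the past. We drop the index $k$, mark the new iterates by $+$, and write $V$ for $V(W,P)$. Let $e$ be the computed $g$ minus $\nabla f(P)$. The exact estimator is unbiased, and by \eqref{coco} its variance is at most $32\beta\Lambda V$. Thus
\begin{equation}\label{var}
\norm{\E e}_F\le\zeta,\qquad\E\norm e_F^2\le64\beta\Lambda V+2\zeta^2 .
\end{equation}
Let $\ell$ be the linearization of $\phi$ at $P$. Since $Q^+=\alpha Z^++\beta W+(1-\alpha-\beta)Q$, smoothness and convexity give
\[
\phi(Q^+)\le\alpha\ell(Z^+)+\beta(\phi(W)-V)+(1-\alpha-\beta)\phi(Q)+32\Lambda\alpha^2\norm{Z^+-Z}_F^2 .
\]
Strong convexity gives $\ell(Z^*)+\frac\sigma2\norm{Z^*-P}_F^2\le0$. Put $C:=64\Lambda\alpha^2+\alpha\sigma/2\le3\sigma/2$. Comparing $Z^+$ with $Z^*$ in the strongly convex problem of line~\ref{line:Z}, we obtain
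\[
\alpha\ell(Z^+)\le64\Lambda\alpha^2\bigl(\norm{Z-Z^*}_F^2-\norm{Z^+-Z}_F^2\bigr)-C\norm{Z^+-Z^*}_F^2+\alpha\ip e{Z^*-Z^+}.
\]
The last term is at most $\alpha\ip e{Z^*-Z}+\norm e_F^2/(128\Lambda)+32\Lambda\alpha^2\norm{Z^+-Z}_F^2$. When we add these inequalities, the terms in $\norm{Z^+-Z}_F^2$ cancel. By \eqref{var},
\begin{multline}\label{onestep}
\E\bigl[\phi(Q^+)+C\norm{Z^+-Z^*}_F^2\bigr]\\
\le(1-\alpha-\beta)\phi(Q)+\beta\phi(W)+\Bigl(C-\frac{\alpha\sigma}2\Bigr)\norm{Z-Z^*}_F^2-\frac\beta2V+2\alpha\zeta .
\end{multline}
Define
\[
\cE:=\Bigl(1-\beta-\frac\alpha2\Bigr)\phi(Q)+\Bigl(1+\frac\alpha{2\beta}\Bigr)\phi(W)+C\norm{Z-Z^*}_F^2 .
\]
We have $\E\phi(W^+)=\beta\E\phi(Q^+)+(1-\beta)\phi(W)$. So \eqref{onestep} lowers the three coefficients of $\cE$ by $\alpha/2$, $\alpha/2$ and $\alpha\sigma/2$, respectively. These coefficients are at most $1$, $3/2$ and $3\sigma/2$. Therefore
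$\E\cE^+\le(1-\alpha/3)\cE-\beta V/2+2\alpha\zeta$.

Since $k<\tau$, we have $\norm{\nabla f(W)}_F\ge1/60$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{lower}
\cE\ge\phi(W)\ge1/(115200\Lambda).
\end{equation}
Hence $2\alpha\zeta\le\alpha\cE/12$. Removing the conditioning and writing $h_k:=\E[\cE_k\mathbf 1_{\tau\ge k}]$, we get
\[
h_{k+1}\le(1-\alpha/4)h_k-\tfrac\beta2\E\bigl[V(W_k,P_k)\mathbf 1_{\tau>k}\bigr],\qquad h_0\le1 .
\]
Summing over $k$ gives the third bound in \eqref{three}. We also get $h_k\le(1-\alpha/4)^k$. The second bound follows because $\phi(Q_k)\le4\cE_k$. The first follows because \eqref{lower} implies $\Pr(\tau>k)\le115200\Lambda h_k$.
\end{proof}

\subsection{Solving the Subproblems}\label{sec:sub}
One Newton step on \eqref{q} costs $O(m^3)$ if it is computed directly. This is too much by a factor of $m$, so we store approximate inverse Hessians and update them lazily.

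For positive definite matrices, write $U\approx_cU'$ if $U/c\preceq U'\preceq cU$. The function $\dist(U,U'):=\norm{\log(U^{-1/2}U'U^{-1/2})}_F$ is a metric~\cite[Chapter~6]{Bha}. Given a sequence $U_0,U_1,\dots$, the \emph{lazy rule} starts from $\widetilde U_0=U_0$. It obtains $\widetilde U_k$ from $\widetilde U_{k-1}$ by resetting to $1$ each eigenvalue of $U_k^{-1/2}\widetilde U_{k-1}U_k^{-1/2}$ that lies outside $[1/2,2]$. Thus $\widetilde U_k\approx_2U_k$. Each reset is a rank-one update that preserves positive definiteness. For diagonal matrices, a reset changes one entry.

\begin{lemma}\label{lem:lazy}
Let $\ell_k:=\sum_{i\le k}\dist(U_{i-1},U_i)$. The number $r_k$ of resets in the first $k$ steps is at most $\ell_k^2/\log^22$.
\end{lemma}
\begin{proof}
Let $e_k:=\dist(U_k,\widetilde U_k)$. We show by induction that $e_k^2+r_k\log^22\le\ell_k^2$. Each reset lowers the squared distance to $U_k$ by at least $\log^22$. So
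\[
e_k^2+(r_k-r_{k-1})\log^22\le\dist(U_k,\widetilde U_{k-1})^2\le(e_{k-1}+\ell_k-\ell_{k-1})^2 .
\]
Since $e_{k-1}\le\ell_{k-1}$, the right side is at most $e_{k-1}^2+\ell_k^2-\ell_{k-1}^2$.
\end{proof}

Identify $\cY_j$ with an open box in $\reals^{\Omega_j}$. The Hessian of $nq_j$ is $n\Gamma_j+H(y)$. Here $H(y):=\nabla^2B(y)$ is diagonal, and $\Gamma_j$ is the principal submatrix on $\Omega_j$ of
\[
\Gamma(t,X):=2X+t\theta I .
\]
All columns share one approximation $\widetilde\Gamma$ of $\Gamma$, which stays fixed during an outer iteration. A \emph{record of quality $c$ at $y\in\cY_j$} consists of $y$, a diagonal matrix $\widetilde H\approx_cH(y)$, and the explicit inverse $(n\widetilde\Gamma_j+\widetilde H)^{-1}$.

\begin{lemma}\label{lem:sub}
Let $u:=nq_j(\cdot\,;t,X)$ have minimizer $y^*$ and Bregman distance $V_u$. Suppose that a record of quality $c\le4$ at $y^0$ is given, that $\widetilde\Gamma\approx_4\Gamma(t,X)$, and that multiplying a vector by $X$ costs $O(m^2)$. Suppose also that $\norm{X^{-1}}$ and $\norm{\nabla u(y^0)}_2$ are at most $N^{O(1)}$. Put
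\[
\Delta:=\min\{V_u(y^0,y^*),\,V_u(y^*,y^0)\}.
\]
For any constant $c_0$, a record of quality $2c$ at a point $\hat y$ with $\norm{\hat y-y^*}_2\le N^{-c_0}$ can be computed deterministically in $\tO(m^2(1+\Delta))$ operations. Moreover, $\dist(H(y^0),H(\hat y))^2=\tO(1+\Delta)$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\noindent{\bf Accuracy.}
We check that a large absolute constant $c_0$ suffices for all our purposes. Scale the problem so that $\epsilon=1$. Every subproblem is posed either at the initial pair or at a pair $(t,X_Z)$ with $X_Z\approx_2\bar X$. By \eqref{centered} and the loop condition, $t$, $1/t$, $\theta$, $\norm X$ and $\norm{X^{-1}}$ are then at most $N^{O(1)}$.

The optimality conditions now bound $\nabla B$ by $N^{O(1)}$ at every exact minimizer. Each minimizer is thus at distance at least $N^{-O(1)}$ from the boundary of the box, and $\nabla B$ and $\nabla^2B$ are bounded by $N^{O(1)}$ within half that distance. These exponents do not depend on $c_0$. We always start from $0$ or from a previously computed minimizer, so the size hypotheses of Lemma~\ref{lem:sub} hold.

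It also follows that replacing exact minimizers by computed ones changes each of the following by at most $N^{O(1)-c_0}$: the gradients $\nabla f(W_k)$ and $g_k$, the numbers $A$ and $\norm{y_j(I)}^2_{X_0}$, the distances $\Delta$ in Lemma~\ref{lem:sub}, and both sides of the inequality in Lemma~\ref{lem:recover}. These errors do not accumulate, because each computed point is within $N^{-c_0}$ of the exact solution of its own subproblem. For large $c_0$, we can therefore choose valid weights $a_j$ and meet the tolerance $\zeta$. We lose at most $\epsilon$ in Lemma~\ref{lem:recover} and at most $1$ in each $\Delta$. In the cost estimates below we may thus evaluate $\Delta$ at the exact minimizers.

\subsection{Proof of Theorem~\ref{thm:pf}}
By Lemma~\ref{lem:center}, the pair $(t,X)$ is centered each time the loop condition is tested. On exit, $t\ge3m/\epsilon$ or $A\ge3m\kappa$. So \eqref{centered} and Lemma~\ref{lem:recover} give $\norm Y_F\le3\sqrt m$ and \eqref{out}. The identity $\pi_\Omega(D-L-S)=\theta Y$ holds exactly for the computed $Y$, by \eqref{LS}. It remains to count operations.

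We maintain the following invariant. An outer iteration that starts from $(\bar t,\bar X)$ has $\widetilde\Gamma\approx_2\Gamma(\bar t,\bar X)$, and for each column it has a \emph{base record} of quality $2$ at $\bar y_j$. Then $\widetilde\Gamma\approx_4\Gamma(t,X_Z)$ for all $Z\in\cZ$. Once $X_0^{1/2}$ has been computed, a product of $X_Z$ with a vector costs $O(m^2)$. Lemma~\ref{lem:sub} is always applied to a copy of the given record.

To initialize, set $\widetilde\Gamma=\Gamma(t,X)$ and apply Lemma~\ref{lem:sub} from $y^0=0$ with an exact inverse. The values of $\Delta$ sum to at most $nt^2\gamma^2\norm D_F^2/4\le n$. Then set $\widetilde H=H(\hat y)$ for each column and recompute its inverse. The cost is $\tO(nm^3)$.

\smallskip\noindent\emph{Full gradients.}
To compute $\nabla f(W)$, apply Lemma~\ref{lem:sub} to all the base records. By \eqref{step}, the values of $\Delta$ sum to at most
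\begin{equation}\label{full}
n\sum_j\Delta_j(\bar y_j;t,X_W)\le n\bigl(\phi(W)+1/100\bigr).
\end{equation}
The cost is therefore $\tO(nm^2(1+\phi(W)))$. We keep the resulting \emph{snapshot records}, which have quality $4$.

\smallskip\noindent\emph{Sampled gradients.}
For each distinct sampled index $j\ge1$, we compute $y_j(P)$ once, starting from the snapshot record at $y_j(W)$. The Bregman distance of $nq_j(\cdot\,;t,X)$ is that of $B$ plus the quadratic form with matrix $n\Gamma_j(t,X)/2$. Since $X_P\preceq3X_W$, the distance for $X_P$ is at most three times that for $X_W$. By \eqref{breg},
\[
\Delta\le V_u\bigl(y_j(P),y_j(W)\bigr)\le3n\Delta_j\bigl(y_j(P);t,X_W\bigr)=3nV_j(W,P).
\]
These values sum to at most $3nV(W,P)$, however uneven the sampling probabilities are. The gradient of $f_0$ costs $O(m^3)$, but each draw selects it with probability $3/\Lambda\le1/m$. Hence the expected cost of $g_k$, given the past, is $\tO(m^2(b+nV(W_k,P_k)))$.

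\smallskip\noindent\emph{Cost of centering.}
The decision to replace the snapshot is independent of $Q_{k+1}$. By \eqref{three}, the expected cost of Algorithm~\ref{alg:center} is $\tO(m^2)$ times
\[
n+\E\sum_{k<\tau}\Bigl(b+nV(W_k,P_k)+\frac nb\bigl(1+\phi(Q_{k+1})\bigr)\Bigr)
=\tO\Bigl(nb+\frac{b+n/b}\alpha\Bigr)=\tO\Bigl(nb+\frac{n\sqrt{m\kappa}}b\Bigr).
\]
The last step uses $b\le2\sqrt n$, $1/\alpha\le b+12\sqrt\Lambda$ and \eqref{Lambda}. By \eqref{params}, the total over $T=\tO(\sqrt m)$ outer iterations is
\[
\tO\Bigl(nm^2\bigl(m^{3/4}\kappa^{1/4}+m\sqrt{\kappa/n}\bigr)\Bigr).
\]

\smallskip\noindent\emph{Restoring the invariant.}
At the end of an outer iteration, move the point of each base record to the last snapshot point $y_j(W_\tau)$. Update $\widetilde\Gamma$ and the matrix $\widetilde H$ of each base record by one step of the lazy rule. Update the stored inverses by the Sherman--Morrison formula. Finding the resets costs $O(m^3+mn)$ per outer iteration. A reset of $\widetilde\Gamma$ costs $O(nm^2)$, since it affects all columns. A reset of one $\widetilde H$ costs $O(m^2)$.

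Let $\Gamma^0:=(1+\eta)\Gamma(\bar t,\bar X)\succeq2X_0$. The new matrix $\Gamma$ equals $\Gamma^0+2(X_{W_\tau}-X_0)$, so
\[
\norm{(\Gamma^0)^{-1/2}\Gamma(\Gamma^0)^{-1/2}-I}_F\le\norm{W_\tau-I}_F\le1/2 .
\]
Thus $\Gamma$ moves a distance of at most $\eta\sqrt m+1\le2$ in each outer iteration. By Lemma~\ref{lem:lazy}, $\widetilde\Gamma$ is reset $O(T^2)=\tO(m)$ times in the whole run.

Let $\ell_{jp}$ be the distance between the matrices $H$ at the base points of column $j$ before and after outer iteration $p$. Lemma~\ref{lem:sub}, \eqref{full} and $\phi(W_\tau)\le1$ give $\sum_j\ell_{jp}^2=\tO(n)$ for every $p$. By Lemma~\ref{lem:lazy}, the total number of resets of the matrices $\widetilde H$ is at most a constant times
\[
\sum_j\Bigl(\sum_p\ell_{jp}\Bigr)^2\le T\sum_p\sum_j\ell_{jp}^2=\tO(nm).
\]
The two kinds of reset together cost $\tO(nm^3)$. This accounts for the first term of $K$ and completes the proof.\hfill$\square$

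\section{Path-Following Method for SPCP}\label{sec:spcp}
For $\delta>0$ we search for $\theta$ by bisection. The search does not require the computed residuals to be monotone in $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on the objective below assume $R\ge\norm{L^*}_*$. Feasibility and the operation count do not.

If $\delta\le\epsilon/\sqrt m$, run Algorithm~\ref{alg:pf} with $\theta=0$. The output is feasible, and by \eqref{out} its error is at most $3\epsilon+3\sqrt m\,\delta\le6\epsilon$.

Now let $\epsilon/\sqrt m<\delta<\norm D_F$. For $s>0$, a run with $\theta=1/s$ returns a pair whose residual norm is $\rho=\norm Y_F/s\le3\sqrt m/s$. Since $\rho(\delta-\rho)\le(\delta^2-\rho^2)/2$, \eqref{out} gives
\begin{equation}\label{lag}
F(L,S)\le F^*+3\epsilon+\frac s2(\delta^2-\rho^2).
\end{equation}
The pair $(0,0)$ also satisfies \eqref{lag}, with $s=0$ and $\rho=\norm D_F>\delta$.

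We maintain $s_0<s_1$ and two corresponding pairs that satisfy \eqref{lag}, with residual norms $\rho_1\le\delta<\rho_0$. Initially $s_0=0$ and $s_1=4\sqrt m/\delta$. While $(s_1-s_0)\delta^2>\epsilon$, we run Algorithm~\ref{alg:pf} at the midpoint. The midpoint replaces $s_1$ if $\rho\le\delta$, and replaces $s_0$ otherwise. There are $O(\log N)$ runs. All of them have $\theta\le2\delta^2/\epsilon$, as Section~\ref{sec:smooth} requires.

At the end, choose $\lambda\in[0,1]$ with $\lambda\rho_1^2+(1-\lambda)\rho_0^2=\delta^2$. Return the convex combination of the two pairs with weight $\lambda$ on the pair for $s_1$. It is feasible because the squared residual norm is convex. Put $w:=\lambda(\delta^2-\rho_1^2)=(1-\lambda)(\rho_0^2-\delta^2)\in[0,\delta^2]$. By \eqref{lag} and the convexity of $F$, the objective value is at most
\[
F^*+3\epsilon+(s_1-s_0)w/2\le F^*+4\epsilon .
\]
Replacing $\epsilon$ by $\epsilon/6$ proves the theorem.
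\end{proof}

\section{Conclusion}
Every instance of RPCP or SPCP can be solved to accuracy $\epsilon$ with the expected work of $\tO(m+\sqrt{m\norm{L^*}_*/\epsilon})$ SVDs, uniformly in the noise level. This improves the $O(1/\epsilon)$ bound of~\cite{AGM} whenever that bound calls for substantially more than $m$ iterations. The algorithm stores $O(nm^2)$ numbers, against $O(nm)$ for PSPG. Our result is an operation count in exact arithmetic, and we have not tested the method numerically. We do not know whether the storage or the additive term $m$ can be reduced while keeping the same dependence on $\epsilon$.

\appendix
\section{Proof of Lemma~\ref{lem:sub}}\label{app}
The function $u$ is a convex quadratic plus a sum of negative logarithms of affine functions, so it is self-concordant. Write $\norm p_y^2:=p^\top\nabla^2u(y)p$, and let $\norm\cdot_y^*$ be the dual norm. We use three standard facts~\cite[Section~4.1]{Nes04}. If $r:=\norm p_y<1$, then $y+p\in\cY_j$ and
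\begin{gather}
(1-r)^2\nabla^2u(y)\preceq\nabla^2u(y+p)\preceq(1-r)^{-2}\nabla^2u(y),\label{sc1}\\
\norm{\nabla u(y+p)-\nabla u(y)-\nabla^2u(y)p}_y^*\le r^2/(1-r).\label{sc2}
\end{gather}
If the Newton decrement $\lambda:=\norm{\nabla u(y)}_y^*$ is less than $1$, then the minimizer is within $\lambda/(1-\lambda)$ of $y$ in the norm $\norm\cdot_y$. These facts remain true when a linear function is added to $u$.

\medskip\noindent\emph{The homotopy.}
Let $g:=\nabla u(y^0)$, which we may assume is nonzero. For $s\in[0,1]$, let $y(s)$ minimize $u_s:=u-s\ip g\cdot$. Then $y(1)=y^0$ and $y(0)=y^*$. Put $\nu(s):=\norm g_{y(s)}^*$. Differentiating $\nabla u(y(s))=sg$ gives
\[
\frac d{ds}\ip g{y(s)}=\nu(s)^2,\qquad\frac d{ds}u(y(s))=s\nu(s)^2 .
\]
Therefore
\[
\int_0^1s\,\nu(s)^2\,ds=V_u(y^0,y^*),\qquad\int_0^1(1-s)\,\nu(s)^2\,ds=V_u(y^*,y^0).
\]
Since $\nabla^2u\succeq2n\norm{X^{-1}}^{-1}I$, we have $\nu\le\bar\nu$ for some $\bar\nu$ with $2\le\bar\nu\le N^{O(1)}$. Take the smaller of the two integrals. Remove an interval of length $1/\bar\nu$ at the endpoint where its weight vanishes, and apply the Cauchy--Schwarz inequality on the rest. This gives
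\begin{equation}\label{length}
\int_0^1\nu(s)\,ds\le1+\sqrt{\Delta\log\bar\nu}.
\end{equation}

\medskip\noindent\emph{The Newton steps.}
Suppose that $u_s$ has decrement $\lambda\le0.03$ at $y$, and that $p$ differs from the Newton step by at most $\lambda/10$ in the norm $\norm\cdot_y$. Then $r=\norm p_y\le1.1\lambda\le0.033$. By \eqref{sc1} and \eqref{sc2}, the decrement at $y+p$ is at most
\[
\frac1{1-r}\Bigl(\frac\lambda{10}+\frac{r^2}{1-r}\Bigr)\le\frac\lambda3 .
\]
Start from $(s,y)=(1,y^0)$, where the decrement is zero, and repeat the following until $s=0$. Compute an estimate $\hat\nu\in[\norm g_y^*,2\norm g_y^*]$, decrease $s$ by $\min\{s,1/(50\hat\nu)\}$, and take one such Newton step. If the decrement was at most $0.01$, it is at most $0.03$ after $s$ is decreased, and at most $0.01$ after the step.

For each $s'$ in the interval just traversed, $u_{s'}$ has decrement at most $0.03$ at the old point $y$. So $\norm{y(s')-y}_y\le0.031$, and \eqref{sc1} gives $\nu(s')\ge\hat\nu/3$. Every interval except the last thus contributes at least $1/150$ to the integral in \eqref{length}. Once $s=0$, another $O(\log N)$ steps give $\norm{\hat y-y^*}_2\le N^{-c_0}$. The total number of steps is
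\[
k=\tO\bigl(1+\sqrt\Delta\bigr).
\]

\medskip\noindent\emph{The linear algebra.}
We have $H_{ii}(y)=(\xi-y_i)^{-2}+(\xi+y_i)^{-2}$. For a step $p$, let $r_i:=H_{ii}(y)^{1/2}|p_i|$. Then $\sum_ir_i^2\le0.033^2$, and each slack $\xi\pm y_i$ is multiplied by a factor in $[1-r_i,1+r_i]$. Hence $\log H_{ii}$ changes by at most $3r_i$, and $\dist(H(y),H(y+p))\le0.1$. It follows that $\dist(H(y^0),H(\hat y))\le k/10$, which is the last claim of the lemma.

Run the lazy rule along the matrices $H(y)$, using an auxiliary diagonal matrix that starts at $H(y^0)$. Whenever it resets an entry, give the same value to that entry of $\widetilde H$, and update the stored inverse by the Sherman--Morrison formula. By Lemma~\ref{lem:lazy} there are $O(k^2)$ resets, each costing $O(m^2)$. An entry of $\widetilde H$ that has been reset stays within a factor $2$ of the current $H_{ii}(y)$. Any other entry stays within a factor $2c$. So the record has quality $2c$ throughout, and
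\[
n\widetilde\Gamma_j+\widetilde H\approx_8\nabla^2u(y).
\]
A constant number of preconditioned Richardson iterations therefore solves any system with matrix $\nabla^2u(y)$ to relative error $1/10$ in the norm $\norm\cdot_y$. Each iteration costs $O(m^2)$. This supplies the Newton steps. It also supplies $\hat\nu$: if $z$ is the computed solution for the right-hand side $g$, take $\hat\nu=\norm z_y/0.9$. The total cost is $O(m^2k^2)=\tO(m^2(1+\Delta))$.\hfill$\square$

\end{document}
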